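\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Exp}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal E}
\newcommand{\Rat}{\mathcal R}
\newcommand{\wt}{\widetilde}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Lower bounds and optimal couplings for Vervaat processes\\
of long memory partial sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
We ask how close the Vervaat process of nonnegative summands can be to the
square of a fractional Brownian motion when all couplings are allowed. Assume
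that the partial sums can be approximated within $O(T^{H^2})$ by a fractional
Brownian motion of index $H\in[1/2,1)$. We then find the exact almost sure size
of the smallest uniform error, with a variational formula for its constant, and
construct a coupling that attains it. The motion that approximates the sums is
never optimal: its error is asymptotically at least twice the minimum. The
assumption holds for square integrable functions of Hermite rank one of
fractional Gaussian noise with $H>1/\sqrt2$, and for i.i.d.\ summands with four
moments. We also show, for every $H\in(1/2,1)$, that the exponent obtained by
Cs\'aki, Cs\"org\H o and Kulik cannot be lowered when only a second moment is
assumed.
\end{quotation}

\section{Introduction}

Let $\{\eta_j,\,j\ge1\}$ be a stationary Gaussian sequence of standard normal
variables such that
\begin{equation}\label{cov}
\rho_k:=\Exp(\eta_1\eta_{1+k})\sim c_0k^{-\alpha},\qquad c_0>0,\quad 0<\alpha<1,
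\end{equation}
and put $H=1-\alpha/2$. Call a Borel function $G$ {\it admissible} if $G\ge0$,
$\Exp G^2(\eta_1)<\infty$ and $J_1:=\Exp(\eta_1G(\eta_1))\ne0$. For such a $G$
let $Y_j=G(\eta_j)$ and $\mu=\Exp Y_1$. The partial sums, the counting process,
and the Bahadur--Kiefer and Vervaat processes of these summands are
\begin{equation}\label{defs}
\begin{aligned}
S(t)&=\sum_{j=1}^{[t]}Y_j, & N(t)&=\inf\{s\ge1:S(s)>t\},\\
Q(t)&=S(t)+\mu N(\mu t)-2\mu t,\qquad & Z(t)&=\mu\int_0^tQ(s)\,ds.
\end{aligned}
\end{equation}
By a fractional Brownian motion (fBm) we mean a continuous centered Gaussian
process $W$ with $W(0)=0$ and $\Exp(W(t)-W(s))^2=|t-s|^{2H}$. Taqqu \cite{T75}
proved that, for some $c>0$,
\begin{equation}\label{taqqu}
n^{-H}(S(nt)-\mu nt)\ \Rightarrow\ cW(t)\qquad\text{in }D[0,1].
\end{equation}

\subsection{Vervaat processes and their approximations}

By a theorem of Vervaat \cite{V72}, (\ref{taqqu}) implies that $n^{-2H}Z(nt)$
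converges weakly to $c^2W^2(t)/2$. Almost sure versions of such statements were
given in \cite{CCRS} for independent summands, in \cite{CCK10} under weak
dependence, and by Cs\'aki, Cs\"org\H o and Kulik \cite{CCK} under long memory.
Put $\gamma=\max(2-2\alpha,1)$. The reduction principle of
\cite[Lemma 3.2]{CCK} gives, for every $\delta>0$,
\begin{equation}\label{red}
S(t)-\mu t-J_1\sum_{j\le t}\eta_j=o(t^{\gamma/2+\delta})\quad\text{a.s.}
\end{equation}
For a class of moving averages $\{\eta_j\}$, Theorems 2.1 and 2.3 of \cite{CCK}
then state that one fBm $W$ satisfies, almost surely,
\begin{align}
S(t)-\mu t-cW(t)&=o(t^{\gamma/2+\delta}),\label{cck1}\\
\sup_{t\le T}\Big|Z(t)-\frac{c^2}2W^2(t)\Big|&=o(T^{\theta_H+\delta}),
\qquad \theta_H:=H+\max(H^2,1/2).\label{cck3}
\end{align}
For fractional Gaussian noise, that is, for the unit increments of an fBm,
(\ref{cck1}) is immediate from (\ref{red}).

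Finer results are known when the Gaussian process is the one that approximates
the sums. In the i.i.d.\ case Deheuvels and Mason \cite{DM} proved an almost
sure ratio law for $\sup|Q|$. The analogous Vervaat error process was studied in
\cite{CCFSZ} for empirical processes and in \cite{CCRS} for sums. Under long
memory Cs\'aki and Cs\"org\H o \cite{CC} studied the almost sure size and the
limit law of $Q$ for $\alpha<2-\sqrt2$, which is the range where $\gamma/2<H^2$.

\subsection{The choice of the coupling}

These results leave open whether (\ref{cck3}) can be improved by choosing
another fBm. We know of no earlier lower bound for the Vervaat process of sums
that covers all couplings, even for i.i.d.\ summands. Here we prove such a
bound, and show that it is attained, constant included, whenever the sums can be
approximated within $O(t^{H^2})$. Without that assumption we show that the
exponent $\theta_H$ cannot be lowered in the class of admissible functions.

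The reason for the lower bound is that $2Z(t)$ is nearly the square of a
{\it moving average} of $S(s)-\mu s$, over a window of length
$|S(t)-\mu t|/\mu$. On this scale the largest local fluctuations of the average
are smaller than those of any fBm. Bounding a coupling error from below by
comparing extreme increments is an idea that goes back to B\'artfai \cite{Ba}.

The harder part is to show that nothing else obstructs the approximation. Its
main ingredient is a dimension-free coupling of two Gaussian vectors in the
maximum norm, whose tail is governed by the Hausdorff distance of their
covariance ellipsoids (Lemma \ref{couple}).

Section \ref{statements} contains the theorems and Section \ref{consequences}
their consequences. In Section \ref{lower} we reduce the problem to a moving
average and prove the lower bound. The optimal coupling is constructed in
Section \ref{upper}. Section \ref{exponent} deals with the exponent $\theta_H$.

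\section{Results}

\subsection{Statements of results}\label{statements}

In the first two theorems $\{Y_j\}$ is any sequence of nonnegative random
variables, $1/2\le H<1$ and $\alpha=2-2H$. We use the notation (\ref{defs}) and
the following assumption.
\begin{itemize}
\item[(A)] There are constants $\mu>0$, $c>0$ and, on a suitable probability
space for $\{Y_j\}$, an fBm $W$ such that
$S(t)-\mu t-cW(t)=O(t^{H^2})$ a.s.\ as $t\to\infty$.
\end{itemize}
For $\alpha<2-\sqrt2$, (A) follows from (\ref{cck1}). In this range it therefore
holds for every admissible function of fractional Gaussian noise. With $H=1/2$
it holds for nondegenerate i.i.d.\ summands with $\Exp Y_1^4<\infty$
\cite{KMT}; see \cite{BLW} for weakly dependent sequences.

A {\it coupling} is any fBm $\wt W$ of index $H$ defined on a common probability
space with $\{Y_j\}$. Put
$$
D(T)=\sup_{0\le t\le T}|S(t)-\mu t|,\qquad
\Err(T;\wt W)=\sup_{0\le t\le T}\Big|Z(t)-\frac{c^2}2\wt W^2(t)\Big|,
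$$
and, in the manner of \cite{DM}, form the ratio
$$
\Rat(T;\wt W)=\frac{\mu^H\,\Err(T;\wt W)}{c\,D(T)^{1+H}(\alpha\log T)^{1/2}}.
$$

Let $\mathcal M_0$ be the set of compactly supported finite signed measures on
$\R$ with total mass zero, and let $|\nu|$ denote the total variation norm. For
$\nu\in\mathcal M_0$ put
\begin{equation}\label{norm}
\|\nu\|_H^2:=\Var\int W\,d\nu=-\frac12\iint|s-t|^{2H}\nu(ds)\nu(dt)
=\int_\R|\hat\nu(\lambda)|^2f(\lambda)\,d\lambda .
\end{equation}
Here $\hat\nu$ is the Fourier transform and $f(\lambda)$ is the appropriate
constant multiple of $|\lambda|^{-1-2H}$. With $U$ the uniform distribution on
$[-1,0]$, define
\begin{equation}\label{K}
K_H:=\sup\big\{\|\nu\|_H-\|\nu*U\|_H:\ \nu\in\mathcal M_0,\ |\nu|\le1\big\}.
\end{equation}
This constant is positive and finite; see (\ref{Kbounds}) below.

\begin{thm}\label{main1}
Let $Y_j\ge0$ and assume {\rm(A)}.

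{\rm(a)} For every coupling $\wt W$,
$$
\liminf_{T\to\infty}\Rat(T;\wt W)\ge K_H\quad\text{a.s.}
$$

{\rm(b)} For every fBm $W$ as in {\rm(A)},
$\lim_{T\to\infty}\Rat(T;W)=(2H+2)^{-1/2}$ a.s.
\end{thm}

\begin{thm}\label{main2}
Let $Y_j\ge0$ and assume {\rm(A)}. Then there is a coupling $W^*$ such that
$$
\lim_{T\to\infty}\Rat(T;W^*)=K_H\quad\text{a.s.}
$$
\end{thm}

Theorem \ref{main1}(b) belongs to the circle of results in \cite{CCFSZ,CCRS} and
is included for comparison. The next theorem does not use (A). In it $c$ is the
constant of (\ref{taqqu}).

\begin{thm}\label{main3}
Let $\{\eta_j\}$ satisfy {\rm(\ref{cov})} and let $Y_j=G(\eta_j)$.

{\rm(a)} For every admissible $G$, every coupling $\wt W$ and every
$\theta<H+H^2$, we have $T^{-\theta}\Err(T;\wt W)\to\infty$ in probability.

{\rm(b)} If $2-\sqrt2<\alpha<1$, there is a continuous nondecreasing admissible
$G$ such that, for every coupling $\wt W$ and every $\theta<H+1/2$, we have
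$\limsup_{T\to\infty}T^{-\theta}\Err(T;\wt W)=\infty$ a.s.
\end{thm}

\subsection{Consequences of Theorems \ref{main1}--\ref{main3}}
\label{consequences}

We begin with two elementary estimates of the constant:
\begin{equation}\label{Kbounds}
\frac{1-H}2\,H^{H/(1-H)}\ \le\ K_H\ \le\
\Big(\frac{4^{-H}(2H+2)-1}{2H+1}\Big)^{1/2}(2H+2)^{-1/2}.
\end{equation}
For the first, take $\nu=(\delta_s-\delta_0)/2$ with $s=H^{1/(1-H)}$. Then
$\|\nu\|_H=s^H/2$, while $\int W\,d(\nu*U)=\frac12\int_0^s(W(u)-W(u-1))\,du$
gives $\|\nu*U\|_H\le s/2$. For the second, let $U_0$ be uniform on
$[-1/2,1/2]$. Translation invariance and Minkowski's inequality give
$$
\|\nu\|_H-\|\nu*U\|_H\le\|\nu*(\delta_0-U_0)\|_H\le|\nu|\,\|\delta_0-U_0\|_H,
$$
and the last norm is computed from (\ref{norm}). The first factor on the right
of (\ref{Kbounds}) decreases from $1/2$ to $0$ as $H$ goes from $1/2$ to $1$.
Hence we obtain the following.

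\begin{cor}
Let $Y_j\ge0$, assume {\rm(A)}, and let $W$ be as in {\rm(A)}. Then
$\Err(T;W)/\Err(T;W^*)$ converges a.s.\ to a finite constant depending only on
$H$. This constant is at least $2$, and it tends to infinity as $H\to1$.
\end{cor}

Thus an fBm that is optimal for $Z$ cannot also approximate the sums as in (A).

The laws of the iterated logarithm for fBm (\cite{T77} and
\cite[Theorem 3.3]{MR}) state that, almost surely,
\begin{equation}\label{lil}
\limsup_{T\to\infty}\frac{\sup_{0\le t\le T}|W(t)|}{T^H(2\log\log T)^{1/2}}=1,
\qquad
\liminf_{T\to\infty}\frac{\sup_{0\le t\le T}|W(t)|}{T^H(\log\log T)^{-H}}
=c_\alpha,
\end{equation}
with a constant $0<c_\alpha<\infty$. Under (A) we therefore have
$D(T)\sim c\sup_{0\le t\le T}|W(t)|$, and the random normalization can be
removed.

\begin{cor}
Let $Y_j\ge0$, assume {\rm(A)}, and put $C_*=K_H\alpha^{1/2}c^{2+H}\mu^{-H}$.
For every coupling $\wt W$, almost surely,
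\begin{align*}
\limsup_{T\to\infty}
\frac{\Err(T;\wt W)}{T^{H+H^2}(\log T)^{1/2}(2\log\log T)^{(1+H)/2}}&\ge C_*,\\
\liminf_{T\to\infty}
\frac{\Err(T;\wt W)}{T^{H+H^2}(\log T)^{1/2}(\log\log T)^{-H-H^2}}
&\ge C_*c_\alpha^{1+H}.
\end{align*}
Both are equalities for $\wt W=W^*$. Moreover,
$T^{-H-H^2}(\log T)^{-1/2}\Err(T;W^*)$ converges in distribution to
$C_*\sup_{0\le t\le1}|W(t)|^{1+H}$.
\end{cor}

\begin{cor}
Let $Y_j\ge0$ be i.i.d.\ with mean $\mu$, variance $\sigma^2>0$ and
$\Exp Y_1^4<\infty$, and take $c=\sigma$. For every Wiener process $\wt W$
coupled with $\{Y_j\}$,
$$
\liminf_{T\to\infty}\frac{\Err(T;\wt W)}{D(T)^{3/2}(\log T)^{1/2}}
\ge\frac{\sigma K_{1/2}}{\sqrt\mu}\quad\text{a.s.},
\qquad\text{where}\quad\frac18\le K_{1/2}\le\frac1{\sqrt{12}}.
$$
For some Wiener process the limit exists and equality holds.
\end{cor}

Since convergence in probability gives almost sure convergence along a
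subsequence, Theorem \ref{main3} settles the question of the exponent in
(\ref{cck3}).

\begin{cor}
For every $0<\alpha<1$ and every sequence satisfying {\rm(\ref{cov})} there is
an admissible $G$ such that $\limsup_{T\to\infty}T^{-\theta}\Err(T;\wt W)=\infty$
a.s.\ for all couplings $\wt W$ and all $\theta<\theta_H$. If
$\alpha\le2-\sqrt2$, every admissible $G$ has this property.
\end{cor}

\begin{rem}{\rm
We have no closed form for $K_H$. Also, when $\alpha\ge2-\sqrt2$, we do not
determine the best rate for an individual light-tailed $G$. Theorems
\ref{main1} and \ref{main2} apply to such a $G$ only if (A) is verified by
other means.}
\end{rem}

\section{Proofs}

We enlarge the probability space when necessary, using the transfer theorem
\cite[Theorem 6.10]{Ka}. In particular, $W$ and $\wt W$ may be taken on one
space and indexed by $\R$. The letter $C$ denotes varying positive constants.
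Dudley's entropy bound, Gaussian concentration and the Sudakov--Fernique
inequality can be found in \cite[Chapters 1 and 2]{AT}.

One standard estimate is used repeatedly. Let $\Gamma$ be a continuous centered
Gaussian process on an interval of length at most $T$, where $T\ge2$, and let
$\|\Gamma(s)-\Gamma(t)\|_2\le A|s-t|^H$ for $|s-t|\le1$. Then, with probability
at least $1-T^{-2}$, for all $s,t$ in the interval,
\begin{equation}\label{gauss}
\begin{aligned}
|\Gamma(t)|&\le C(1+\|\Gamma(t)\|_2)\sqrt{\log T},\\
|\Gamma(s)-\Gamma(t)|&\le C(1+\|\Gamma(s)-\Gamma(t)\|_2)\sqrt{\log T},
\end{aligned}
\end{equation}
where $C=C(A,H)$. To see this, take a union bound over the points and pairs of
points of a unit grid, and use the entropy bound and concentration between grid
points. In particular every fBm satisfies, a.s.\ for large $T$,
\begin{equation}\label{mod}
|W(s)-W(t)|\le C(1+|s-t|)^H\sqrt{\log T},\qquad |s|,|t|\le3T.
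\end{equation}

\subsection{Preliminary results and proof of Theorem \ref{main1}}\label{lower}

For a path $x$, a measure $\nu$ and $h\in\R$ write
$$
x[\nu;t,h]=\int x(t+hs)\,\nu(ds),\qquad
M_hx(t)=x[U;t,h]=\int_0^1x(t-uh)\,du .
$$
The first lemma is deterministic. It is a form of the identity (2.5) of
\cite{CCRS}, with the square completed.

\begin{lem}\label{area}
Let $Y_j\ge0$, $S(t)\to\infty$ and $x(t)=S(t)/\mu-t$. Fix $t$ and $\omega>0$.
Suppose that the interval $\{s:|s-t|\le|x(t)|+2\omega\}$ lies in $[0,\infty)$
and that $|x(s)-x(t)|\le\omega$ on it. Then
$$
|Q(t)|\le\mu\omega,\qquad
\Big|\mu^{-2}Z(t)-\tfrac12\big(M_{x(t)}x(t)\big)^2\Big|\le3\omega^2 .
$$
\end{lem}

\pf For $y\ge0$ we have $\{s\ge0:S(s)\le\mu y\}=[0,N(\mu y))$. Fubini's theorem
gives $\int_0^tN(\mu y)\,dy=\int_0^{N(\mu t)}(t-S(s)/\mu)\,ds$, and so
$$
\mu^{-2}Z(t)=\int_{N(\mu t)}^t\big(S(s)/\mu-t\big)\,ds .
$$
Put $t'=t-x(t)$. For $|s-t'|\le2\omega$ the integrand differs from $s-t'$ by at
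most $\omega$. As $S$ is monotone, $|N(\mu t)-t'|\le\omega$. This is the first
assertion, because $Q(t)=\mu(N(\mu t)-t')$. It also shows that replacing
$N(\mu t)$ by $t'$ changes the integral by at most $2\omega^2$. Finally, with
$v=M_{x(t)}x(t)$,
$$
\int_{t'}^t(s-t+x(s))\,ds=x(t)v-\tfrac12x^2(t)=\tfrac12v^2-\tfrac12(v-x(t))^2,
$$
and $|v-x(t)|\le\omega$.\done

Until the end of Section \ref{upper} assume (A). Put $b=c/\mu$, $B=bW$,
$\wt B=b\wt W$ and
$$
V(t)=M_{B(t)}B(t),\qquad \Delta_T=\sup_{0\le t\le T}|B(t)|,\qquad
\ell_T=b\,\Delta_T^H(\alpha\log T)^{1/2}.
$$
All asymptotic relations between random quantities in these two sections hold
almost surely. By (\ref{lil}) and (\ref{mod}), for large $T$,
\begin{equation}\label{range}
\frac{T^H}{\log\log T}\le\Delta_T\le T^H\log\log T,\qquad
\sup_{0\le t\le T}|V(t)-B(t)|=O(T^{H^2}\log T).
\end{equation}
Since $x(t)=B(t)+O(t^{H^2})$, Lemma \ref{area} applies for large $t$ with
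$\omega=t^{H^2+\delta}$, for any small $\delta>0$. Also
$M_{x(t)}x(t)=V(t)+O(t^{H^2})$ by (\ref{mod}). Therefore
$$
\mu^{-2}Z(t)=\tfrac12V^2(t)+O(t^{H+H^2}\log\log t).
$$
As $D(T)\sim\mu\Delta_T$, we get
\begin{equation}\label{reduce}
\Rat(T;\wt W)=(1+o(1))\,r_T+o(1),\qquad
r_T:=\frac{\sup_{0\le t\le T}|V^2(t)-\wt B^2(t)|}{2\Delta_T\ell_T}.
\end{equation}

The next lemma is a variant of the large increment theorems for fBm
(cf.\ \cite{Or}). Its uniformity allows the window and the interval to be
random.

\begin{lem}\label{extreme}
Let $W$ be an fBm, $\nu\in\mathcal M_0$ and $\delta>0$. For all small enough
$\eps>0$, a.s.\ for large $T$,
$$
\bigg|\frac{\sup_{t\in I}|W[\nu;t,h]|}{|h|^H(\alpha\log T)^{1/2}}
-\|\nu\|_H\bigg|\le\delta
$$
for all $h$ with $T^H/\log T\le|h|\le T^H\log T$ and all intervals
$I\subset[0,T]$ of length at least $T^{1-\eps}$.
\end{lem}

\pf We may assume $\|\nu\|_H=1$, so that each $|h|^{-H}W[\nu;t,h]$ is standard
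normal. Let $\tau=2^k$ and $\tau/2<T\le\tau$. By (\ref{mod}), moving $t$ and $h$
by at most $\tau^{H-\eps}$ changes $W[\nu;t,h]$ by $o(|h|^H)$. So we may
restrict $h$ to $O(\tau^\eps\log\tau)$ multiples of $\tau^{H-\eps}$.

For the upper bound restrict $t$ to such multiples as well. There remain
$O(\tau^{\alpha/2+2\eps}\log\tau)$ standard normal variables. Their largest
modulus exceeds $((\alpha+6\eps)\log\tau)^{1/2}$ with probability
$O(\tau^{-\eps}\log\tau)$.

For the lower bound cover $[0,\tau]$ by $O(\tau^\eps)$ consecutive intervals of
length $\tau^{1-\eps}/4$. Every $I$ contains one of them. In each take
$n=[\tau^{\alpha/2-2\eps}/4]$ points at spacing $\tau^{H+\eps}$. For two of
these points $t,t'$, and $y=(t-t')/h$, the correlation of the corresponding
variables is
$$
-\frac12\iint|y+s-s'|^{2H}\nu(ds)\nu(ds')=O(|y|^{2H-2})=o(1),
$$
by Taylor's formula and $\nu(\R)=0$. By the Sudakov--Fernique inequality the
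maximum of the $n$ variables has mean at least
$(1-o(1))((\alpha-4\eps)\log\tau)^{1/2}$. It falls below its mean by more than
$3(\eps\log\tau)^{1/2}$ with probability at most $\tau^{-9\eps/2}$. There are
$O(\tau^{2\eps}\log\tau)$ choices of $h$ and of the interval.

In both cases the total failure probabilities are summable in $k$. The
Borel--Cantelli lemma gives the claim for small $\eps$.\done

\noindent{\bf Proof of Theorem \ref{main1}.}
Let $0<\eps<1-H$. For large $T$ choose $t^*\in[0,T]$ with $|B(t^*)|=\Delta_T$
and put $h=B(t^*)$. Let $I'\subset[0,T]$ be an interval of length $3T^{1-\eps}$
containing $t^*$, and let $I$ be its middle third. By (\ref{mod}),
$B(t)-h=O(T^{(1-\eps)H}\sqrt{\log T})$ on $I'$. Using (\ref{mod}) again, and
(\ref{range}), we get
\begin{equation}\label{freeze}
V(t)=M_hB(t)+o(\ell_T),\qquad V(t)\sim B(t)\sim h,\qquad\text{uniformly on }I'.
\end{equation}

(a) Fix $\nu\in\mathcal M_0$ with $|\nu|\le1$, and $\delta>0$. Take $\eps$ so
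small that Lemma \ref{extreme} holds for $(\wt W,\nu)$ and for $(W,\nu*U)$. We
argue pathwise, along any sequence $T\to\infty$ on which $r_T$ has a finite
limit $r$.

Since $\ell_T=o(\Delta_T)$, we have $|\wt B|\sim\Delta_T$ uniformly on $I'$. By
continuity there is a sign $\varsigma=\varsigma_T$ with $\varsigma\wt B\sim h$
on $I'$. Dividing $V^2-\wt B^2$ by $V+\varsigma\wt B$ and using (\ref{freeze}),
we obtain
$$
\sup_{I'}|M_hB-\varsigma\wt B|\le(r+o(1))\,\ell_T .
$$
For $t\in I$ and $s$ in the support of $\nu$ we have $t+hs\in I'$. Integration
against $\nu$ gives
$$
|\wt B[\nu;t,h]|\le|B[\nu*U;t,h]|+(r+o(1))\,\ell_T,\qquad t\in I .
$$
Take the supremum over $I$ and divide by $\ell_T$. Lemma \ref{extreme} yields
$\|\nu\|_H-\delta\le\|\nu*U\|_H+\delta+r$. Now let $\nu$ run through a
maximizing sequence in (\ref{K}), let $\delta\to0$ along a sequence, and apply
(\ref{reduce}).

(b) Let $\nu_0=U-\delta_0$. By (\ref{norm}), $\|\nu_0\|_H^2=1/(2H+2)$, and
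$V(t)-B(t)=B[\nu_0;t,B(t)]$. Let $0\le t\le T$. If $|B(t)|\ge T^H/\log T$, Lemma
\ref{extreme} bounds $|V(t)-B(t)|$ by $(\|\nu_0\|_H+\delta)\ell_T$. For the
other $t$ this difference is $o(\ell_T)$ by (\ref{mod}). As
$|V+B|\le(2+o(1))\Delta_T$ on $[0,T]$, we get $\limsup r_T\le\|\nu_0\|_H$.

On $I$, (\ref{freeze}) gives $V(t)-B(t)=B[\nu_0;t,h]+o(\ell_T)$ and
$|V+B|\sim2\Delta_T$. So Lemma \ref{extreme} also gives
$\liminf r_T\ge\|\nu_0\|_H$.\done

\subsection{Proof of Theorem \ref{main2}}\label{upper}

We shall keep the large scales of $B$ and rearrange the small ones block by
block. The rearrangement comes from the next lemma, in which $\|\cdot\|$ is the
maximum norm of $\R^n$ and $\Phi$ is the standard normal distribution function.

\begin{lem}\label{couple}
Let $X,X'$ be nondegenerate centered Gaussian vectors in $\R^n$ with
$P(\|X\|\le m)\ge1/2$ and $P(\|X'\|\le m)\ge1/2$. Put
$$
d=\sup_{\sum|v_j|\le1}
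\Big|\big(\Var\langle v,X\rangle\big)^{1/2}
-\big(\Var\langle v,X'\rangle\big)^{1/2}\Big| .
$$
Then $X$, $X'$ and a variable $\zeta\ge0$ can be defined on one space so that
$$
\|X-X'\|\le2m+d\zeta,\qquad P(\zeta>a)\le2\Phi(-a)\quad(a\ge0).
$$
\end{lem}

\pf Let $\mathbb B=\{\|z\|\le m\}$. Let $\mathcal C$ and $\mathcal C'$ be the
images of the Euclidean unit ball under the square roots of the two covariance
matrices. Their support functions are the standard deviations in the definition
of $d$. Hence $d$ is their Hausdorff distance in the norm $\|\cdot\|$. We use
two facts, valid for $a\ge0$ and equally for $(X',\mathcal C')$:
\begin{equation}\label{iso}
P(X\notin\mathbb B+a\mathcal C)\le\Phi(-a),\qquad
P(X\in\mathbb B+ak)\ge\Phi(-a)\quad(k\in\mathcal C).
\end{equation}
The first is the Gaussian isoperimetric inequality \cite{Bo}. The second is the
shift inequality \cite{KL}, a consequence of the Neyman--Pearson lemma.

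Put $\varrho(z)=\min\{a\ge0:z\in\mathbb B+a\mathcal C\}$, and define $\varrho'$
likewise. These functions are continuous, so
$$
\Omega=\big\{(z,z'):\ \|z-z'\|\le2m+d\max(\varrho(z),\varrho'(z'))\big\}
$$
is closed. By Strassen's theorem \cite[Theorem 11]{St} and inner regularity,
some coupling is concentrated on $\Omega$ provided that
$P(X\in A)+P(X'\in A')\le1$ for all nonempty compact $A,A'$ with
$(A\times A')\cap\Omega=\emptyset$.

Take such $A,A'$. Since $\mathbb B\times\mathbb B\subset\Omega$, one of them
misses $\mathbb B$; by symmetry let it be $A$. Let $z$ minimize $\varrho$ on $A$
and put $a=\varrho(z)>0$. The first inequality in (\ref{iso}), used for
$a'\uparrow a$, gives $P(X\in A)\le\Phi(-a)$. We have $z\in\mathbb B+ak$ for
some $k\in\mathcal C$. Choose $k'\in\mathcal C'$ with $\|k-k'\|\le d$. Every
$z'\in\mathbb B+ak'$ satisfies $\|z-z'\|\le2m+da$, so $(z,z')\in\Omega$ and
$z'\notin A'$. The second inequality in (\ref{iso}) now gives
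$P(X'\in A')\le1-\Phi(-a)$, as required.

Finally take $\zeta=\max(\varrho(X),\varrho'(X'))$ and use (\ref{iso}) once
more.\done

Removing the large scales could increase the supremum in (\ref{K}). The next
lemma shows that asymptotically it does not, if the blocks are not too long. Let
$\Theta$ be an even function, nondecreasing on $[0,\infty)$, with
$\Theta(\infty)=1$ and $\Theta(y)\ge C^{-1}\min(1,|y|)^{1+2H}$. For a finite
signed measure $\nu$ of any total mass put
$$
\|\nu\|_{H,\Lambda}^2=\int|\hat\nu(\lambda)|^2f(\lambda)\Theta(\Lambda\lambda)
\,d\lambda ,
$$
and assume $\int f\Theta<\infty$, so that this is finite.

\begin{lem}\label{highpass}
Let $\Lambda_n\to\infty$ and $L_n/\Lambda_n^{1+2H}\to0$. If $|\nu_n|\le1$ and
$\nu_n$ is supported in an interval of length $L_n$, then
$$
\limsup_{n\to\infty}
\big(\|\nu_n\|_{H,\Lambda_n}-\|\nu_n*U\|_{H,\Lambda_n}\big)\le K_H .
$$
\end{lem}

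\pf We drop the index $n$. Let $p=\|\nu\|_{H,\Lambda}^2$ and
$q=p-\|\nu*U\|_{H,\Lambda}^2$. The quantity to be bounded is
$\Psi(p,q)=\sqrt p-\sqrt{p-q}$. The function $f_0=(1-|\hat U|^2)f$ is
nonnegative and integrable, because $H<1$, and
\begin{equation}\label{qbound}
0\le q\le\int|\hat\nu|^2f_0\le\int f_0 .
\end{equation}
Since $\Psi(p,q)\le q/\sqrt p$, we may assume that $p$ is bounded.

Choose $\Lambda'\to\infty$ with $\Lambda/\Lambda'\to\infty$ and
$L/\Lambda'^{\,1+2H}\to0$. Let $\phi$ be the triangular probability density on
$[-\Lambda',\Lambda']$, so that $\hat\phi(\lambda)=|\hat U(\Lambda'\lambda)|^2$.
Put $\nu'=\nu-\nu*\phi\in\mathcal M_0$, $p'=\|\nu'\|_H^2$ and
$q'=p'-\|\nu'*U\|_H^2$. We claim that
\begin{equation}\label{three}
|\nu'|\le1+o(1),\qquad p'\le p+o(1),\qquad q'\ge q-o(1).
\end{equation}

For the first claim, note that
$$
\hat\phi^2(\lambda)\le\min\big(1,16(\Lambda'\lambda)^{-4}\big)
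\le C\Lambda'^{\,-1-2H}f(\lambda)\Theta(\Lambda\lambda).
$$
By the Cauchy--Schwarz inequality and Plancherel's theorem,
$$
\Big(\int|(\nu*\phi)(t)|\,dt\Big)^2\le(L+2\Lambda')\int(\nu*\phi)^2
\le C(L+2\Lambda')\Lambda'^{\,-1-2H}p\to0 .
$$

For the second, use $(1-\hat\phi(\lambda))^2\le\min(1,(\Lambda'\lambda)^4)$. Put
$y=\Lambda|\lambda|$ and $y_0=(\Lambda/\Lambda')^{1/2}$. For $y\le y_0$ the
bound is at most $y_0^{-4}\min(1,y)^4\le Cy_0^{-4}\Theta(y)$. For $y\ge y_0$ it
is at most $\Theta(y)/\Theta(y_0)$. So
$(1-\hat\phi(\lambda))^2\le(1+o(1))\Theta(\Lambda\lambda)$ uniformly in
$\lambda$, and $p'\le(1+o(1))p$.

For the third, $q'=\int|\hat\nu|^2(1-\hat\phi)^2f_0\ge q-2\int\hat\phi f_0$ by
(\ref{qbound}), and the last integral tends to zero by dominated convergence.

By (\ref{three}) all four quantities are bounded. Pass to any subsequence along
which they converge, and denote the limits by the same letters. Then
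$q\le q'\le p'\le p$. The function $\Psi$ is continuous, nonincreasing in its
first argument and nondecreasing in its second. So
$\Psi(p,q)\le\Psi(p',q')\le K_H$, the last step by (\ref{K}) and
$|\nu'|\le1+o(1)$.\done

We now construct the coupling. Call a locally bounded process {\it negligible}
if it is $O(t^{H^2}(\log t)^{1/2-\eps})$ as $t\to\infty$, for some $\eps>0$. By
(\ref{range}), its supremum over $[0,T]$ is then $o(\ell_T)$.

\medskip\noindent{\it Step 1. Decomposition into blocks and scales.}
Let
$$
\Lambda(t)=t^H(\log t)^{1/2},\qquad L(t)=\Lambda(t)(\log t)^{3H/4}.
$$
Take $t_0$ large, put $t_{i+1}=t_i+L(t_i)$, and write $\Lambda_i=\Lambda(t_i)$,
$L_i=L(t_i)$ and $I_i=[t_{i-1},t_{i+1}]$. Define functions $\chi_i$, $i\ge0$, as
follows. On $(-\infty,t_0]$ let $\chi_0=1$. On $[t_i,t_{i+1}]$ let
$$
\chi_i(t)=\cos\frac{\pi(t-t_i)}{2L_i},\qquad
\chi_{i+1}(t)=\sin\frac{\pi(t-t_i)}{2L_i}.
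$$
All other values are zero. Thus $\sum\chi_i^2=1$, and for $i\ge1$ the function
$\chi_i$ is supported in $I_i$ and has Lipschitz constant at most $C/L_i$. (Such
quadratic partitions of unity are familiar from the IMS localization of
Schr\"odinger operators \cite{CFKS}.)

Let $\varphi\ge0$ be smooth, supported in $[-1,1]$ and not identically zero. Put
$k_t(s,r)=r^{H-1}\varphi((t-s)/r)$ on $\R\times(0,\infty)$. After multiplying
$\varphi$ by a constant, we have for $0<\Lambda\le\infty$
$$
\frac1{2\pi}\int_0^\Lambda r^{2H}|\hat\varphi(r\lambda)|^2dr
=b^2f(\lambda)\Theta(\Lambda\lambda),\qquad
\Theta(y):=\frac{\int_0^{|y|}u^{2H}|\hat\varphi(u)|^2du}
{\int_0^\infty u^{2H}|\hat\varphi(u)|^2du}.
$$
As $\hat\varphi(0)\ne0$, this $\Theta$ has the properties required in Lemma
\ref{highpass}. Let $\xi_i$, $i\ge0$, be independent white noises on
$\R\times(0,\infty)$. Then $\sum\chi_i(s)\xi_i$ is a white noise. By
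Plancherel's theorem, its integral against $k_t-k_0$ has the law of $B$ as a
process in $t$. We may therefore assume that
$$
B(t)=\sum_{i\ge0}\iint\chi_i(s)(k_t-k_0)\,d\xi_i .
$$
For $i\ge1$ take continuous versions of
$$
X_i(t)=\iint_{r\le\Lambda_i}k_t\,d\xi_i,\qquad
F_i(t)=\iint_{r\le\Lambda_i}\chi_i(s)k_t\,d\xi_i,
$$
and put
$$
B_0=B-\sum_{i\ge1}F_i,\qquad \widehat B=B_0+\sum_{i\ge1}\chi_iX_i .
$$
Near any $t$ a bounded number of terms in these sums are nonzero. Since
$\Lambda_i<t_{i-1}$, we have $\chi_ik_0=0$ on $\{r\le\Lambda_i\}$. So $B_0$
depends only on $\xi_0$ and on the restrictions of the $\xi_i$ to
$\{r>\Lambda_i\}$, and $B_0,X_1,X_2,\ldots$ are independent. Each $X_i$ is
stationary with spectral density $b^2f(\lambda)\Theta(\Lambda_i\lambda)$, and
\begin{equation}\label{Xi}
\|X_i(t)\|_2\le C\Lambda_i^H,\qquad \|X_i(t)-X_i(u)\|_2\le b|t-u|^H .
\end{equation}
The same bounds hold for $F_i$, and the second one holds for $B_0$. Thus
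(\ref{gauss}) applies to $B_0$, $B-B_0$ and $B-\widehat B$ on the intervals
$[0,2^k]$, and to $X_i$ on $[0,2t_i]$. The failure probabilities are summable.

We record two variance bounds. First, $k_t(s,r)=0$ unless $|s-t|\le r$, so
$$
\|F_i(t)-\chi_i(t)X_i(t)\|_2\le C\Lambda_i^{1+H}/L_i
=Ct_i^{H^2}(\log t_i)^{-H/4}.
$$
By (\ref{gauss}), {\it the process $B-\widehat B$ is negligible.} Second, let
$t$ be large and $|u-t|\le\Lambda(t)$. The scales $r\le\Lambda(t)/2$ do not
contribute to $B_0(u)-B_0(t)$, because $\Lambda_i\sim\Lambda(t)$ for every
$\chi_i$ that does not vanish within $2\Lambda(t)$ of $t$. Hence
\begin{equation}\label{coarse}
\Var(B_0(u)-B_0(t))\le C(u-t)^2\int_{\Lambda(t)/2}^\infty r^{2H-3}dr
\le C(u-t)^2\Lambda(t)^{2H-2}.
\end{equation}

\medskip\noindent{\it Step 2. Freezing the window.}
Let $h_i$ be the integer part of $B_0(t_i)$ if this has modulus at most
$t_i^H\log\log t_i$, and let $h_i=0$ otherwise. By (\ref{gauss}),
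$B(t)-B_0(t)=O(\Lambda(t)^H\sqrt{\log t})$. So by (\ref{lil}) the first case
occurs for all large $i$, and by (\ref{mod})
\begin{equation}\label{hi}
\sup_{t\in I_i}|B(t)-h_i|=O(t_i^{H^2}\log^2t_i).
\end{equation}
We claim that
\begin{equation}\label{model}
V(t)-B_0(t)-\sum_{i\ge1}\chi_i(t)M_{h_i}X_i(t)\quad\text{is negligible.}
\end{equation}
Indeed, $V(t)-M_{B(t)}\widehat B(t)$ is negligible by Step 1. Since
$|B(t)|\le t^H\log\log t\le\Lambda(t)$ for large $t$, the estimates
(\ref{gauss}) and (\ref{Xi})--(\ref{hi}) give
\begin{align*}
M_{B(t)}B_0(t)-B_0(t)&=O\big(t^{H^2}(\log t)^{H/2}\log\log t\big),\\
M_{B(t)}(\chi_iX_i)(t)-\chi_i(t)M_{B(t)}X_i(t)
&=O\big(\Lambda(t)^{1+H}L(t)^{-1}\sqrt{\log t}\,\big),\\
\chi_i(t)\big(M_{B(t)}X_i(t)-M_{h_i}X_i(t)\big)&=O\big(t^{H^3}\log^3t\big).
\end{align*}
The last two hold uniformly in $i$, and their left sides vanish for all but a
bounded number of $i$. All three bounds are negligible, which proves
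(\ref{model}).

\medskip\noindent{\it Step 3. Coupling on one block.}
Fix $i\ge1$ and an integer $h$ with $0<|h|\le t_i^H\log\log t_i$. We apply Lemma
\ref{couple} to the laws of $M_hX_i$ and $X_i$ restricted to the integer points
of $I_i$. They are nondegenerate, since both spectral densities are positive
almost everywhere. Both processes satisfy (\ref{Xi}), and $L_i/\Lambda_i$ is a
power of $\log t_i$. By the entropy bound we may therefore take
$$
m=m_i=C\Lambda_i^H(\log\log t_i)^{1/2},
$$
which is of negligible order because $H<1$.

To estimate $d=d_{i,h}$, view $v$ as a measure on $I_i$ and let $\nu$ be its
image under $t\mapsto t/h$. By scaling, the two standard deviations are
$$
b|h|^H\|\nu*U\|_{H,\Lambda_i/|h|}\ \le\ b|h|^H\|\nu\|_{H,\Lambda_i/|h|}.
$$
The support of $\nu$ has length at most $2L_i/|h|$. Uniformly in $h$ we have
$\Lambda_i/|h|\to\infty$ and
$$
\frac{L_i/|h|}{(\Lambda_i/|h|)^{1+2H}}
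\le(\log t_i)^{-H/4}(\log\log t_i)^{2H}\to0 .
$$
Lemma \ref{highpass} thus yields constants $\eps_i\downarrow0$, not depending on
$h$, such that
$$
d_{i,h}\le b(K_H+\eps_i)|h|^H .
$$
Extend the coupling of Lemma \ref{couple} to whole paths by the transfer
theorem. We obtain a law $\pi_{i,h}$ of a triple $(X,X',\zeta)$ in which both
$X$ and $X'$ are distributed as $X_i$, $P(\zeta>a)\le2\Phi(-a)$, and
\begin{equation}\label{block}
\max_{t\in I_i\cap\mathbb Z}|M_hX(t)-X'(t)|\le2m_i+b(K_H+\eps_i)|h|^H\zeta .
\end{equation}
For $h=0$ take $X'=X$ and $\zeta=0$.

\medskip\noindent{\it Step 4. Assembling the blocks.}
Given all the variables constructed so far, draw the pairs $(X_i',\zeta_i)$
independently from the conditional laws $\pi_{i,h_i}(\,\cdot\mid X=X_i)$. The
$h_i$ are functions of $B_0$. So, given $B_0$, the triples $(X_i,X_i',\zeta_i)$
are independent with laws $\pi_{i,h_i}$. In particular
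$(B_0,X_1',X_2',\ldots)$ has the law of $(B_0,X_1,X_2,\ldots)$, and
$$
\widehat B':=B_0+\sum_{i\ge1}\chi_iX_i'
$$
has the law of $\widehat B$. Choose $B^*$ so that $(\widehat B',B^*)$ has the
law of $(\widehat B,B)$. Then $W^*=B^*/b$ is an fBm, and $B^*-\widehat B'$ is
negligible.

By (\ref{gauss}), the bound (\ref{block}) extends from the integers to all of
$I_i$ at the cost $O(\sqrt{\log t_i})$. Combine this with (\ref{model}) and the
Cauchy--Schwarz inequality, using $\chi_i^2+\chi_{i+1}^2=1$ on $[t_i,t_{i+1}]$.
For $t$ in this interval, $i\ge1$, we get
\begin{equation}\label{final}
|V(t)-B^*(t)|\le b(K_H+\eps_i)\max(|h_i|,|h_{i+1}|)^H
(\zeta_i^2+\zeta_{i+1}^2)^{1/2}+e(t),
\end{equation}
with $e$ negligible. Given $B_0$, the $\zeta_i$ are independent and
stochastically dominated by the modulus of a standard normal variable. Hence,
for $\delta>0$,
$$
P\big(\zeta_i^2+\zeta_{i+1}^2>(\alpha+\delta)\log t_i\big)
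\le t_i^{-(\alpha+\delta)/2}.
$$
This is summable, because $[2^k,2^{k+1}]$ contains $O(2^{k\alpha/2})$ of the
$t_i$. For $t\le T$, (\ref{hi}) shows that the maximum in (\ref{final}) is at
most $(1+o(1))\Delta_T$. Consequently
$$
\sup_{0\le t\le T}|V(t)-B^*(t)|\le(K_H+o(1))\,\ell_T .
$$
By (\ref{range}) we then also have $|V+B^*|\le(2+o(1))\Delta_T$ on $[0,T]$. So
(\ref{reduce}) gives $\limsup\Rat(T;W^*)\le K_H$, and Theorem \ref{main1}(a)
completes the proof.\done

\subsection{Proof of Theorem \ref{main3}}\label{exponent}

As in Lemma \ref{area}, let $x(t)=S(t)/\mu-t$.

(a) Take a small $\eps>0$ and put $\omega=T^{H^2+\eps}$ and
$u=T^{H-2\eps/(1-H)}$. By (\ref{taqqu}) and stationarity, with probability
tending to one, $|x|\le T^{H+\eps}/2$ on $[0,2T]$ and the oscillation of $x$ on
$[T-2T^{H+\eps},T+2T^{H+\eps}]$ is at most $\omega$. Lemma \ref{area} then gives
$|Q|\le\mu\omega$ on $[T,T+u]$, so
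$$
|Z(T+u)-Z(T)|\le\mu^2u\omega=\mu^2T^{-\eps}\,T^Hu^H .
$$
On the other hand, $(\wt W^2(T+u)-\wt W^2(T))/(T^Hu^H)$ is a product of two
centered normal variables with variances $1$ and $4+o(1)$. Its modulus is thus
bounded away from zero in probability, and hence so is
$\Err(2T;\wt W)/(T^Hu^H)$. Since $T^Hu^H=T^{H+H^2-2\eps H/(1-H)}$ and $\eps$ is
arbitrary, (a) follows.

(b) Here $H^2<1/2<H$. Let $T_3=3$, $T_{k+1}=\exp(T_k)$, and for $k\ge3$ put
$$
a_k=T_k^{1/2-1/k},\qquad u_k=\big(2(1-1/k)\log T_k\big)^{1/2},\qquad
g_k(y)=a_k\min\big(1,(y-u_k)_+\big).
$$
Since $P(\eta_1>u_k)\le T_k^{-1+1/k}$, we have $\Exp g_k^2(\eta_1)\le T_k^{-1/k}$
and $\Exp g_k(\eta_1)\le T_k^{-1/2}$. Thus $G=\sum_{k\ge3}g_k$ is nonnegative,
continuous and square integrable. It is nondecreasing and not constant, so
$J_1>0$ and $G$ is admissible.

Fix $0<\eps<1$, and $\delta>0$ with $H^2+2\delta<1/2$, $1/2+2\delta<H$ and
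$H+\delta<1$. Put $T=T_k$, $w=T^{H+\delta}$ and $\omega=T^{1/2+\delta}$. Call an
increment {\it short} if it is taken over a subinterval of $[0,3T]$ of length at
most $6w$. Write $\mu x=x_1+x_2$, where
$$
x_2(t)=\sum_{j\le t}\sum_{l\ge k}g_l(\eta_j)
$$
is nondecreasing. Each of the following holds with probability tending to one as
$k\to\infty$.

\begin{itemize}
\item[(i)] $|x|\le w/2$ on $[0,3T]$, and short increments of $x$ have modulus at
most $\omega$. This follows from (\ref{red}), where now $\gamma=1$, and a union
bound for the Gaussian sums.

\item[(ii)] Short increments of $\wt W^2$ have modulus at most
$T^{H+H^2+2\delta}$, by (\ref{mod}).

\item[(iii)] Short increments of $x_1$ have modulus at most $T^{H^2+2\delta}$.
Indeed, their means are $O(1+wT^{-1/2})=O(T^{H^2+\delta})$. For large $k$ the
function $\sum_{l<k}g_l$ has Lipschitz constant at most $\log T$. Also
$\sum_{j,j'\le6w+1}|\rho_{j-j'}|\le Cw^{2H}$. So each short increment is a
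$Cw^H\log T$-Lipschitz function of a standard Gaussian vector. Apply
concentration and a union bound over integer endpoints.

\item[(iv)] Some $j\in[T,(1+\eps)T]$ has $\eta_j\ge u_k+1$. Indeed,
$\rho_n\log n\to0$ implies $\max_{j\le n}\eta_j-\sqrt{2\log n}\to0$ in
probability \cite{Be}, and $\sqrt{2\log(\eps T_k)}-u_k\to\infty$.
\end{itemize}
By (\ref{taqqu}), the further event that $|x|\ge\eps T^H$ on $[T,(1+\eps)T]$ has
probability at least $p(\eps)-o(1)$, where $p(\eps)\to1$ as $\eps\to0$.

Suppose all five events occur. With $j$ from (iv), put $t_\pm=j\pm2w$ and
$v_\pm=M_{x(t_\pm)}x(t_\pm)$. Then $v_-$ is an average of values of $x$ on
$[j-3w,j-w]$, and $v_+$ is one on $[j+w,j+3w]$. The process $x_2$ jumps by at
least $a_k$ at $j$. So for large $k$
$$
\mu(v_+-v_-)\ge a_k-T^{H^2+2\delta}\ge a_k/2,\qquad
|v_++v_-|\ge2|x(j)|-2\omega\ge\eps T^H .
$$
By (i), Lemma \ref{area} applies at $t_\pm$ and gives
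$$
|Z(t_+)-Z(t_-)|\ge\tfrac14\mu\eps\,T^{H+1/2-1/k}-6\mu^2T^{1+2\delta}.
$$
Comparing this with (ii), we find
$\Err(3T_k;\wt W)\ge\mu\eps T_k^{H+1/2-1/k}/10$ for large $k$. As $\eps$ is
arbitrary, $T_k^{-\theta}\Err(3T_k;\wt W)\to\infty$ in probability for every
$\theta<H+1/2$. The convergence is almost sure along a subsequence, which proves
(b).\done

\end{document}
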